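# Sig-Splines on long histories: amnesia and the critical order of truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sig-Splines generate a time series from linear functionals of the truncated signature of its past, which makes their calibration convex. We determine how deep the signature must be for such a model to use that past. For a stationary $d$-dimensional series with finite memory and transition density bounded above and below, the critical order on a history of length $t$ is $t^{1/(d+2)}$. Well below it, no Sig-Spline asymptotically beats a first-order Markov chain in the training loss. With the lead-lag path, the model is universal exactly when the order grows faster than this. For the original path in dimension $d\ge2$, the critical exponent lies between $1/(d+2)$ and $1/(d+1)$.

## 1 Introduction

A generative model for time series has to represent the conditional density $p(x_{t+1}\mid\mathcal F_t)$, and so needs a summary of a history that keeps growing. Wiese, Murray and Korn [1] proposed the truncated signature for this role. Their *Sig-Spline* is a spline flow [2] whose logits are linear in the signature. It needs no recurrent network, its Kullback–Leibler (KL) objective is convex, and it is universal for histories of a fixed length.

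This leaves open whether the signature encodes a *long* history in a form that convex calibration can use. The question concerns the average loss under the law of the data, so it cannot be settled by exhibiting a few difficult paths. Logits may be enormous on unlikely histories, and they may exploit the randomness of likely ones.

We answer it in terms of the order of truncation $L$, the length $t$ and the dimension $d$.

- *Amnesia*: For every stationary process with finite memory and transition density bounded above and below, the best Sig-Spline improves on the best first-order Markov chain by at most $CL\,t^{-1/(d+2)}$. The number of knots and the size of the weights are unrestricted.
- *Sharp threshold*: With the lead-lag path, and for such a process that is not first-order Markov, the optimal loss tends to zero if and only if $L/t^{1/(d+2)}\to\infty$. Sufficiency needs neither finite memory nor mixing.
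- *Universality of the original model*: Without lead-lag, $L\ge t^{1/(d+1)+\varepsilon}$ suffices when $d\ge2$.

If $q$ lags are supplied as separate channels, the first two statements hold with $qd$ in place of $d$ and the Markov chain of order $q$ as the benchmark.

## 2 Related work

Linear models on the signature of the past go back to Levin, Lyons and Ni [3] and also underlie conditional Sig-Wasserstein GANs [4]. Our model and objective are those of [1], whose universality theorem gives no control of $L$ as $t$ grows.

Difficulties on long horizons have been observed before. Abi Jaber and Sotnikov [5] illustrate them numerically and introduce a fading-memory signature. Bloch et al. [6] note that exponentially weighted functionals have no exact representation at finite depth, and Drobac et al. [7] use sliding windows. Horvath et al. [8] and Abi Jaber et al. [9] prove sharp truncation rates for continuous-time models on a fixed horizon. To our knowledge, no earlier work identifies the order at which a given stationary process becomes learnable from a growing history.

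Several of our tools are classical. Symmetrization followed by Markov's inequality is the polynomial method of Nisan and Szegedy [10], and Lemma 2 is a form of the Coppersmith–Rivlin inequality [11]. Polynomial weights in the position produce a square-root scale in the reconstruction of words from subword counts [12]. We also use the splitting of Markov chains [13], and localized one-forms as in [14]. Lemma 1 is a dimension-free Marcinkiewicz–Zygmund inequality for fine grids; see [15] for coarse ones.

## 3 Signatures

**Definition 1 (Signature).** The signature of a piecewise linear path $\gamma$ is the collection of iterated integrals
$$\operatorname{Sig}_{i_1\dots i_r}(\gamma)=\int_{u_1<\dots<u_r}d\gamma^{i_1}_{u_1}\cdots d\gamma^{i_r}_{u_r},$$
with value $1$ at the empty word. A *functional of order $L$* is a linear combination of the terms with $r\le L$.

We use three standard facts [16].

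**Proposition 1.**

1. The signature is translation invariant, and the signature of a concatenation is the tensor product of the signatures (Chen's identity).
2. A product of functionals of orders $a$ and $b$ has order $a+b$. If $\gamma$ starts at $0$ and $Q$ is a polynomial of degree $a$, then $Q$ of the endpoint has order $a$ and $\int Q(\gamma)\,d\gamma^j$ has order $a+1$.
3. A functional of order $L$ is a polynomial of total degree at most $L$ in the vertices of $\gamma$.

## 4 Signature spline flows

### 4.1 The model

Let $(X_s)_{s\in\mathbb Z}$ take values in $[0,1]^d$ and let $\mathcal F_t=\sigma(X_1,\dots,X_t)$. Fix $q\ge1$ and put
$$m=qd,\qquad Z_s=(X_{s-q+1},\dots,X_s),\qquad Y_s=(s,Z_s).$$
Inside $Z_s$, observations with non-positive index are replaced by $0$, so $Y_0=0$ is the basepoint. Let $Y^{(i)}_{t+1}$ be $Y_{t+1}$ with $X_{t+1}$ replaced by the masked point $(X_{t+1,<i},X_{t,\ge i})$.

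**Definition 2 (Augmented paths).** The *plain path* $\gamma_i$ interpolates $Y_0,\dots,Y_t,Y^{(i)}_{t+1}$ linearly. The *lead-lag path* $\gamma_i$ (cf. [17]) interpolates
$$(Y_0,Y_0),\ (Y_1,Y_0),\ (Y_1,Y_1),\ \dots,\ (Y_t,Y_t),\ (Y^{(i)}_{t+1},Y_t).$$
In either case $V^i_L$ denotes the space of functionals of order $L$ of $\gamma_i$.

**Definition 3 (Sig-Spline).** A Sig-Spline of order $L$ with $N$ bins is a conditional density
$$p_\theta(x_{t+1}\mid\mathcal F_t)=\prod_{i=1}^d\frac{\exp f_i(x_{t+1,i})}{\int_0^1\exp f_i(y)\,dy},$$
where $f_i$ is constant on each of $N$ equal subintervals of $[0,1]$, with values in $V_L^i$.

The model of [1] is the plain path with $q=1$.

### 4.2 The objective

We study the best value of the adapted KL-divergence,
$$\mathcal R(t,L)=\inf_{N,\theta}\ \mathbb E\ln\frac{p(X_{t+1}\mid\mathcal F_t)}{p_\theta(X_{t+1}\mid\mathcal F_t)} .$$
The weights may depend on $t$. A lower bound on $\mathcal R$ therefore applies to every sample size, optimizer and regularizer. We consider two classes of processes.

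- **(A)** The process is stationary, and $X_1$ given $(X_s)_{s\le0}$ has a density bounded by a constant $K\ge2$.
- **(M)** In addition, this density is at least $1/K$ and depends only on the last $k$ observations.

With $H$ denoting differential entropy, put
$$I_q=H(X_1\mid X_{1-q},\dots,X_0)-H(X_1\mid (X_s)_{s\le0}).$$
This is the loss of the best Markov chain of order $q$. It vanishes exactly when the process is such a chain. Under (A) we have $I_q\le\ln K$, and $I_q\downarrow0$ by martingale convergence.

## 5 The critical order of truncation

The proofs of the three theorems are in Appendix A.

### 5.1 Amnesia

**Theorem 1 (Amnesia).** *Assume (M), and use either path.*

*(a) There is $C=C(d,q,k,K)$ such that for all $t,L\ge1$,*
$$\mathcal R(t,L)\ge I_q-C\,L\,t^{-1/(m+2)} .$$

*(b) If $I_q>0$, there are $c,C'>0$, depending on the process and on $q$, such that for every $\lambda>0$,*
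$$\liminf_{t\to\infty}\mathcal R\big(t,\lceil\lambda t^{1/(m+2)}\rceil\big)\ge c\exp(-C'\lambda^{m+2}).$$

The signature of order $L$ has more than $2^L$ coordinates. When $I_q>0$, halving the loss of the Markov chain thus requires a truncated signature with $\exp(c\,t^{1/(m+2)})$ coordinates.

Summing (a) with the chain rule gives a bound for whole generated paths.

**Corollary 1.** *Under (M), let $P_T$ be the law of $(X_1,\dots,X_T)$ and let $Q_T$ be generated by Sig-Splines of order $L$. Then*
$$\mathrm{KL}(P_T\|Q_T)\ge (T-1)I_q-2CL\,T^{1-1/(m+2)}.$$

The Markov approximation of order $q$ achieves at most $TI_q$.

**Example.** Take $q=1$ and the transition density $1+\frac12(2x_{t+1,1}-1)(2x_{t-1,1}-1)$. Consecutive observations are independent and uniform, but $I_1>0$. When $L=o(t^{1/(d+2)})$, no Sig-Spline asymptotically fits this process better than white noise.

**Remark 1.** The proof uses only that the path between times $s-1$ and $s$ consists of segments whose increments are fixed affine functions of $(Z_{s-1},Z_s)$. It therefore covers rectilinear interpolation and added cumulative-sum channels. It also covers a sliding window with basepoint, where $t$ is the window length.

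### 5.2 Universality

**Theorem 2 (Universality of the lead-lag path).** *Assume (A), use the lead-lag path, and let $L=L(t)\to\infty$. Then $\limsup_t\mathcal R(t,L)\le I_q$. If $L/t^{1/(m+2)}\to\infty$, then $\mathcal R(t,L)\to0$.*

Since $\mathcal R$ is non-increasing in $L$, the two theorems give the main result.

**Corollary 2 (Sharp threshold).** *Assume (M) with $I_q>0$, use the lead-lag path, and let $L\to\infty$. Then*
$$\mathcal R(t,L)\to I_q\quad\text{if } L^{m+2}/t\to0,\qquad\quad \mathcal R(t,L)\to0\quad\text{if and only if } L^{m+2}/t\to\infty .$$

The exponent has an informal explanation. A polynomial of degree $L$ in time can isolate the last $t/L^2$ steps, so time alone would require $L\approx\sqrt t$. But the model also knows the endpoint $Z_t$, and a polynomial in space can isolate the fraction $L^{-m}$ of steps that land near it. The last step stands alone once $t/L^{m+2}$ is small. It then reveals its predecessor, and the search repeats.

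The plain path offers only line integrals, so its vertices must first be detected.

**Theorem 3 (Universality of the plain path).** *Assume (A) and $d\ge2$, and use the plain path with $q=1$. If $L\ge t^{1/(d+1)+\varepsilon}$ for some $\varepsilon>0$, then $\mathcal R(t,L)\to0$.*

## 6 Conclusion

At a fixed order, a Sig-Spline on a growing history gains asymptotically nothing from the past beyond the lags supplied as channels. With the lead-lag path, its memory returns at order $t^{1/(qd+2)}$. This supports the use of short windows, explicit lags or fading memory. Two questions remain open.

- *The plain path.* For $d\ge2$ we have not closed the gap between the exponents $1/(d+2)$ and $1/(d+1)$. For $d=1$ we prove only the lower bound.
- *Unbounded likelihood ratios.* Assumption (M) excludes Gaussian autoregressions, which would need a local version of our regeneration argument.

## A Proofs

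Auxiliary notation is local to each subsection. Constants $c,C>0$ may change from line to line and never depend on $t$, $L$ or $N$.

### A.1 Proof of Theorem 1

We round the history so that it returns exactly to its endpoint many times. The loops between returns are exchangeable, and a functional of low order cannot single out the last one.

**Lemma 1.** *Let $F$ be a trigonometric polynomial on $(\mathbb R/2\pi\mathbb Z)^D$ with frequencies of $\ell^1$-norm at most $L$. Let $\Theta$ be uniform, and let $\tilde\Theta$ be its nearest point in a translate $\Gamma$ of the grid $(2\pi\mathbb Z/M)^D$, where $M\in\mathbb N$. If $\eta=\pi L/M\le1/4$, then*
$$\mathbb E|F(\tilde\Theta)-F(\Theta)|\le2\eta\,\mathbb E|F(\Theta)|.$$

*Proof.* Let $G$ be uniform on $\Gamma$. Put $\Phi(u)=\mathbb E|F(G+u)|$ and $\Phi^*=\max\Phi$. Bernstein's inequality [18] says that an exponential sum with frequencies in $[-\omega,\omega]$ has derivative at most $\omega$ times its supremum. By duality it holds for $L^1(\Gamma)$-valued sums. Applied along lines, it gives
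$$\mathbb E|F(G+u)-F(G+u')|\le L\|u-u'\|_\infty\Phi^* .$$
By periodicity, $\Phi$ attains its maximum in $[-\pi/M,\pi/M]^D$, so $\Phi\ge(1-2\eta)\Phi^*$ on this cube. The pair $(\tilde\Theta,\Theta)$ has the law of $(G,G+U)$, with $U$ independent and uniform on the cube. Hence $\Phi^*\le2\mathbb E|F(\Theta)|$, and the rounding error is at most $\eta\Phi^*$. ∎

**Lemma 2.** *Let $P$ be a polynomial of degree at most $L$ with $|P(j)|\le B$ for $j=1,\dots,n$. If $r=\lceil11L^2/n\rceil\le n$, then $|P|\le4^rB$ and $|P'|\le2\cdot4^rBL^2/n$ on $[0,n]$.*

*Proof.* Let $S=\max_{[0,n]}|P|$. The Markov brothers' inequality [18] gives $|P^{(l)}|\le(2L^2/n)^lS/l!$ on $[0,n]$. In particular $|P^{(r)}|\le S/2$.

Each $x\in[0,n]$ lies in some $[a,a+r]\subset[0,n]$ with $a$ an integer. Interpolate $P$ at $a+1,\dots,a+r$. The $l$-th nearest node is within $l$ of $x$. So the Lagrange coefficients have absolute sum at most $r2^{r-1}$, and the remainder is at most $\max|P^{(r)}|$. Thus $S\le r2^{r-1}B+S/2$, which gives both claims. ∎

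**Step 1: Conditioning.** We may assume $k\ge q$ and $t\ge k+q$. Fix a Sig-Spline and a coordinate $i$, and condition on $\zeta=(Z_t,X_{t+1,<i})$. Write $z\in(0,1)^m$ for the value of $Z_t$. Expectations are conditional on $\zeta$ until we average over it, and constants depend only on $d,q,k,K$.

Going backwards in time from $Z_t$, divide the past into blocks $W_0,\xi_1,W_1,\xi_2,\dots$, where each $W_j$ has $k$ observations and each $\xi_j$ has $q$. By (M), any $r$ consecutive observations have a joint density in $[K^{-r},K^r]$. Hence $W_0$ has a density $\nu\le C$. Moreover, given all later observations, $(\xi_j,W_j)$ has a density that depends only on $W_{j-1}$ and is at least $c$. Its law therefore dominates $\alpha\,\mathrm{Leb}\otimes\nu$ for a constant $\alpha\in(0,1)$.

The true conditional density of $X_{t+1,i}$ has the form $\pi_0=\pi(\cdot\mid W_0)$, with values in $[K^{-2},K^2]$. Write $f=f_i$, normalized so that $\int f=0$, and put
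$$\bar\pi=\mathbb E\pi_0,\qquad I(\zeta)=H(\bar\pi)-\mathbb EH(\pi_0),\qquad \varrho=\mathbb E\,\mathrm{KL}\Big(\pi_0\,\Big\|\,\frac{e^f}{\int e^f}\Big).$$
Averaged over $\zeta$ and summed over $i$, the quantities $I(\zeta)$ and $\varrho$ give $I_q$ and the loss of the model. Since $I(\zeta)\le2\ln K$, the bounds (4) and (5) below are trivial unless $\varrho\le2\ln K$. We assume this.

**Step 2: The loss controls the logits.** Let $f^*=\ln\pi_0-\int\ln\pi_0$ and $g=f-f^*$. Put $\bar g=g-\int\pi_0g$ and $s=\int\pi_0|\bar g|$. The divergence above equals $\ln\int\pi_0e^{\bar g}$. By $e^x\ge e^{x_+}-x_-$ and Jensen's inequality, it is at least
$$\ln(e^{s/2}-s/2)\ge\ln\cosh(s/2).$$
Since $\int g=0$, we have $\|g\|_1\le2K^2s$, with the norm taken in $L^1[0,1]$. Convexity of $\ln\cosh$ now gives
$$\mathbb E\|g\|_1\le C\sqrt\varrho.\tag{1}$$

**Step 3: Rounding and loops.** Construct the blocks successively. Independently with probability $\alpha$, call $j$ *fresh* and draw $(\xi_j,W_j)$ from $\mathrm{Leb}\otimes\nu$. Otherwise use the residual kernel.

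Represent each coordinate $l$ of a fresh $\xi_j$ as $(1+R\cos\Theta)/2$. Here $\Theta$ is uniform on the circle and $R=\sqrt{1-U^2}$, with $U$ independent and uniform on $[0,1]$. This is uniform, because $R\cos\Theta$ is a coordinate of a uniform point on the two-sphere.

With probability $2\sqrt{z_l(1-z_l)}$ we have $R\ge|2z_l-1|$. In that case choose $\theta^*$ with $(1+R\cos\theta^*)/2=z_l$; otherwise put $\theta^*=0$. Round $\Theta$ to the grid $\theta^*+2\pi\mathbb Z/M$, where the integer $M\ge4\pi L$ is chosen later. Tildes denote quantities computed from the rounded history.

No other block depends on a fresh $\xi_j$. So, given all remaining variables of the construction, the angles are independent and uniform. By Proposition 1(3), each $g(y)$ is a trigonometric polynomial of degree at most $L$ in finitely many of them, and $f^*$ does not involve them. Lemma 1, integrated over $y$, and (1) give
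$$\mathbb E\|\tilde f-f\|_1\le CL/M,\qquad \mathbb E\|\tilde f-f^*\|_1\le C\sqrt\varrho.\tag{2}$$

Call a fresh $j$ a *cut* if in every coordinate $R\ge|2z_l-1|$ and $\Theta$ rounds to $\theta^*$. Cuts occur independently with probability
$$\beta=\alpha\,a(z)M^{-m},\qquad a(z)=\prod_{l=1}^m2\sqrt{z_l(1-z_l)} .$$
Let $j_1<j_2<\dots$ be the cuts, and $j_0=0$. At a cut, $\tilde\xi_j=z$, and $W_j\sim\nu$ is independent of everything drawn before. Hence the *loops*
$$E_r=(W_{j_r},\tilde\xi_{j_r+1},W_{j_r+1},\dots,\tilde\xi_{j_{r+1}}),\qquad r\ge0,$$
are independent and identically distributed. Attach to $E_r$ the density $\pi_r=\pi(\cdot\mid W_{j_r})$.

Put $b=\lfloor(t-q)/(k+q)\rfloor$ and $n=\lfloor\beta b/2\rfloor$. On the event $A=\{j_{n+1}\le b\}$, the loops $E_0,\dots,E_n$ lie inside the observed history. The Chernoff bound gives $\mathbb P(A^c)\le e^{-n/4}$.

**Step 4: A polynomial.** We claim that
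$$P(j)=\mathbb E\Big[\mathbf 1_A\int\tilde f\,\pi_j\Big],\qquad 0\le j\le n,$$
is a polynomial in $j$ of degree at most $L$. On $A$, Chen's identity writes the signature of the rounded path as
$$S\otimes G(E_n)\otimes\dots\otimes G(E_0)\otimes S' .$$
Here $S'$ is the masked step, which is determined by $\zeta$. The map $G$ is the same for all loops, by translation invariance. Both $A$ and the initial piece $S$ are unchanged by permutations of $E_0,\dots,E_n$.

The integral $\int\tilde f\pi_j$ is a functional of order $L$ of this product, with coefficients depending only on $E_j$. Write $G(E_r)=1+(G(E_r)-1)$ for $r\ne j$ and expand. Since $G-1$ has no constant term, products with more than $L$ such factors contribute nothing. By exchangeability, the expectation of a remaining term depends only on the numbers $u$ and $v$ of such factors with index below and above $j$. Therefore
$$P(j)=\sum_{u+v\le\min(L,n)}c_{uv}\binom ju\binom{n-j}v,$$
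as claimed. By (2), $|P(j)|\le C$ for $0\le j\le n$.

**Step 5: Proof of (a).** Put $\lambda=Lt^{-1/(m+2)}$ and $M=\lceil t^{1/(m+2)}\rceil$. Suppose first that $\lambda a(z)^{-1/2}$ is below a small constant. Then $M\ge4\pi L$ and
$$n\ge c\,a(z)L^2/\lambda^2\ge11L^2.$$
Let $J=\lceil\sqrt n/L\rceil$ and $\hat\pi=J^{-1}\sum_{j=1}^J\pi_j$. The divergence is non-negative on $A^c$. On $A$ we use the Gibbs inequality $\ln\int e^f\ge\int f\hat\pi+H(\hat\pi)$. Together with (2), this gives
$$\varrho\ge\mathbb E\big[\mathbf 1_A(H(\hat\pi)-H(\pi_0))\big]+\frac1J\sum_{j=1}^J\big(P(j)-P(0)\big)-C\lambda.\tag{3}$$

The entropies are bounded, and independence gives
$$H(\bar\pi)-\mathbb EH(\hat\pi)=\mathbb E\,\mathrm{KL}(\hat\pi\|\bar\pi)\le\mathbb E\int\frac{(\hat\pi-\bar\pi)^2}{\bar\pi}\le \frac CJ.$$
So the first term of (3) is at least $I(\zeta)-C/J-Ce^{-n/4}$. By Lemma 2, the second is at least $-CJL^2/n$. Thus
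$$\varrho\ge I(\zeta)-C\lambda\,a(z)^{-1/2}.\tag{4}$$
If $\lambda a(z)^{-1/2}$ is not small, (4) holds after enlarging $C$. Finally, $Z_t$ has a bounded density and $a^{-1/2}$ is integrable. Averaging over $\zeta$ and summing over $i$ proves (a).

**Step 6: Proof of (b).** Take $L=\lceil\lambda t^{1/(m+2)}\rceil$ and $M=\lceil4\pi L\rceil$. For fixed $\zeta$, we have $n\to\infty$ and $\limsup L^2/n\le C\lambda^{m+2}/a(z)$.

Let $P^*(j)=\mathbb E[\mathbf 1_A\int f^*\pi_j]$. By exchangeability it is constant for $1\le j\le n$, and by (2), $|P(j)-P^*(j)|\le C\sqrt\varrho$ for $0\le j\le n$. For large $t$, Lemma 2 applied to $P-P^*(1)$ yields
$$P^*(0)-P^*(1)\le C\,4^{11L^2/n}\sqrt\varrho .$$
On the other hand, since $-\int\bar\pi\ln\pi_0\ge H(\bar\pi)$,
$$P^*(0)-P^*(1)\ge\mathbb E\int(\pi_0-\bar\pi)\ln\pi_0-C\,\mathbb P(A^c)\ge I(\zeta)-Ce^{-n/4}.$$
Hence, along any sequence of models,
$$\liminf_t\varrho\ge c\,I(\zeta)^2\exp\big(-C\lambda^{m+2}/a(z)\big).\tag{5}$$
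The law of $\zeta$ does not depend on $t$. If $I_q>0$, then for some $i$ both $I(\zeta)$ and $a(z)$ exceed a positive constant with positive probability. Fatou's lemma proves (b). ∎

### A.2 Proof of Theorem 2

Under (A), any $r$ distinct observations have a joint density at most $K^r$. For $k\ge1$ write $U=(X_t,\dots,X_{t-k+1},X_{t+1,<i})$.

**Lemma 3.** *Fix $k$. Suppose that for every $i$ and every polynomial $F$, the $L^1$-distance from $F(U)$ to $V^i_{L(t)}$ tends to $0$. Then $\limsup_t\mathcal R(t,L(t))\le I_k$.*

*Proof.* Let $\pi(y\mid U)$ be the density of $X_{t+1,i}$ given $U$. These $d$ conditional entropies are non-positive and sum to at least $-\ln K$, so they are finite. Clip $\ln\pi$ to $[-B,B]$. As $B\to\infty$, the expected loss $\mathbb E[\ln\int e^f-f(X_{t+1,i})]$ of the clipped logit tends to $H(X_{t+1,i}\mid U)$.

A bounded logit is a bounded almost everywhere limit of logits that are continuous in $U$ and constant on dyadic bins in $y$. By Weierstrass' theorem, we may take them polynomial in $U$. For a fixed number of bins, the loss is Lipschitz in the bin values, so by hypothesis we may replace the polynomials by elements of $V_L^i$ at a cost $o(1)$. Sum over $i$ and use $H(X_{t+1}\mid\mathcal F_t)\ge H(X_1\mid(X_s)_{s\le0})$. ∎

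The endpoint of the lead-lag path contains $Z_t$ and $X_{t+1,<i}$. So Lemma 3 applies with $k=q$, which proves the first claim. For the second, we verify its hypothesis for every $k$.

**Step 1: Sums over pairs.** Write $(y,y')$ for the lead and lag components, with time coordinates $y_0,y_0'$. For a polynomial $Q$,
$$\int\nabla_y\big[(y_0-y_0')Q(y,y')\big]\cdot dy=\sum_{s=1}^tQ(Y_s,Y_{s-1})+Q(Y^{(i)}_{t+1},Y_t).$$
The last term is a polynomial in the endpoint. So the sum over $s$ has order $\deg Q+1$.

**Step 2: The approximation.** Choose integers $\ell$ with $\ell/L\to0$, $\ell^2/t\to0$ and $\ell^{m+2}/t\to\infty$. With $T_r$ the Chebyshev polynomials, let
$$\phi(x)=\Big(\frac{T_{2\ell+1}(x)}{(2\ell+1)x}\Big)^2.$$
This is an even polynomial of degree $4\ell$. Substituting $x=\sin\vartheta$ shows that $0\le\phi(x)\le\min(1,(\ell x)^{-2})$ on $[-1,1]$, that $\phi(0)=1$, and that $\phi(x)\to1$ when $\ell x\to0$. Put
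$$w(s)=\phi\big(\sqrt{1-s/t}\big)^2,\qquad\kappa(z,z')=\prod_{l=1}^m\phi(z_l-z'_l).$$
Both are polynomials of degree $O(\ell)$, and
$$\sum_{s=1}^tw(s)\le Ct/\ell^2,\qquad\int\kappa(z,z')\,dz\le C\ell^{-m}.$$

For $\mathbf s\in\{1,\dots,t\}^k$, put $u_1=t$ and $u_{j+1}=s_j-1$. Define
$$\omega(\mathbf s)=\prod_{j=1}^kw(s_j)\,\kappa(Z_{s_j},Z_{u_j}),\qquad f=\sum_{\mathbf s}\omega(\mathbf s)\,F(X_{s_1},\dots,X_{s_k},X_{t+1,<i}).$$
After expansion into monomials, each term of $f$ factors into $k$ sums over pairs and a polynomial in the endpoint. So $f$ has order $O(\ell)$ and lies in $V_L^i$ for large $t$.

The tuple $\mathbf s^*=(t,\dots,t-k+1)$ contributes $(1+o(1))F(U)$. It remains to show that $\sum_{\mathbf s\ne\mathbf s^*}\mathbb E\omega(\mathbf s)\to0$.

**Step 3: False matches.** Call position $j$ *new* if $s_j\ge q$ and $s_j$ is at distance at least $q$ from $u_1,\dots,u_j$ and from $s_1,\dots,s_{j-1}$. Given the earlier indices, a position that is not new has at most $C$ possible values.

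Suppose there are $r\ge1$ new positions. Bound $\kappa$ by $1$ at the other positions, and bound the joint density of the observations involved by a constant. Then integrate out $Z_{s_j}$ at the new positions, in decreasing order of $j$. Each appears in just one remaining factor, and gives $C\ell^{-m}$. After summing the weights $w$, these tuples contribute at most $C(t/\ell^{m+2})^r\to0$.

There are at most $C$ tuples with no new position. If such a tuple differs from $\mathbf s^*$, its first differing position has $s_j\ne u_j$, with both indices positive. The corresponding factor has mean at most $C\ell^{-d}\to0$. ∎

### A.3 Proof of Theorem 3

We again verify the hypothesis of Lemma 3. For $i=1$ the masked segment is a pure time step, which we cancel by Chen's identity. The path then ends at time $t'=t$ for $i=1$, and at $t'=t+1$ otherwise.

Let $x_u$ be the spatial component of the path and $v_j=x_{t'-j}$. Then $U$ is a function of $v=(v_0,\dots,v_k)$. The points $v_j$ are almost surely distinct, and their law does not depend on $t$. So it suffices to approximate $F(v)$ in $L^1$, where $F$ is continuous and supported on tuples of points in a fixed ball $\mathbb B\supset[0,1]^d$ with mutual distances at least some $c_F>0$.

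**Step 1: Scales.** Fix $\beta$ with $\frac1{d+1}<\beta<\min(\frac12,\frac1{d+1}+\varepsilon)$. Put
$$h=t^{-\beta},\qquad n=\lceil th^2\rceil,\qquad\tau=h^{-1/(J+2)},\qquad\rho_l=\tau^{-l}\ \ (1\le l\le J),\qquad\rho=\rho_J=\tau^2h .$$
Since $nh^{d-1}$ decays like a power of $t$, we can fix $J\ge2$ so that for large $t$
$$n\rho^{d-1}\le\tau^{-1},\qquad\text{and hence}\qquad n\tau h^{d-1}\le\tau^{-2}.\tag{6}$$
Let $\sigma=t^\delta$ and $\rho_0=1/\sigma$. Every positive power of $\sigma$ below has an exponent depending only on $d,k,J$. We fix $\delta>0$ so small that all of these powers are at most $\tau^{1/2}$.

Call the last $n$ segments *recent*. Those among them of the form $S_j=[v_j,v_{j-1}]$ with $1\le j\le k+1$ are *special*, and the others are *ordinary*.

**Step 2: An endpoint detector.** Fix a smooth even $\chi:\mathbb R\to[0,1]$ that is non-increasing on $[0,\infty)$, equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For a line $\Lambda$ with unit direction $\theta$, a point $a\in\Lambda\cap\mathbb B$ and $0\le l\le J$, define
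$$D_l(\Lambda,a)=\int_0^{t'}\chi\Big(\frac{t'-u}n\Big)\,\chi\Big(\frac{\operatorname{dist}(x_u,\Lambda)}h\Big)\;d\Big[\chi\Big(\frac{(x_u-a)\cdot\theta}{\rho_l}\Big)\Big].$$
Only recent segments contribute. Let $\mathcal C$ be the cylinder with axis $\Lambda$, centre $a$, radius $h$ and half-length $\rho_l$. The contribution $D_l^S$ of a segment $S$ satisfies
$$|D_l^S|\le C\operatorname{length}(S\cap\mathcal C)/\rho_l\le C.\tag{7}$$

On $S$, the first cutoff is monotone and the second is unimodal. Their product, extended by zero outside $S$, has total variation at most $3$. Let $\mu$ be its variation measure, projected onto $\Lambda$. Integration by parts gives
$$|D^S_l|\le\mu\big(\{x\in\Lambda:|x-a|\le\rho_l\}\big).\tag{8}$$

Call $S$ an *$l$-witness* at $(\Lambda,a)$ if $|D_l^S|\ge\sigma^{-2}$. By (7), a witness has length at least $c\rho_l\sigma^{-2}$ in $\mathcal C$. In particular, the line of a $0$-witness is *close* to $\Lambda$, meaning within $C\sigma^3h$ in angle and throughout $\mathbb B$. Call $(\Lambda,a)$ *marked* if it has an $l$-witness for every $l$.

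Fix an even integer $P$ with $\sigma^{-P}(\rho h^{d-1})^{-2k}\to0$. With $\Lambda_{ab}$ the line through $a$ and $b$, put
$$T(a,b)=\frac{\prod_{l=0}^JD_l(\Lambda_{ab},a)^PD_l(\Lambda_{ab},b)^P}{(c_0\rho h^{d-1})^2},\qquad c_0=\int_{\mathbb R}\chi^P\int_{\mathbb R^{d-1}}\chi(|y|)^{P(J+1)}dy .$$
Our approximation is
$$f=\int_{\mathbb B^{2k}}F(a_1,b_1,\dots,b_k)\prod_{j=1}^k\chi\Big(\frac{|a_j-b_{j-1}|}{10\rho}\Big)T(a_j,b_j)\,da_j\,db_j,\qquad b_0=v_0 .$$

**Step 3: The order of $f$.** Fix $\beta'\in(\beta,\frac1{d+1}+\varepsilon)$. The spatial one-form in $D_l$ and the cutoff involving $v_0$ have $r$-th derivatives of size $O(h^{-r-1})$. The same holds for the time cutoff as an even function of $\sqrt{1-u/t'}$.

Jackson's theorem [18] approximates a smooth function on a cube, by a linear method of degree $\ell$, to within $C_r\ell^{-r}$ times its $C^r$-norm. So each of these factors is within any prescribed negative power of $t$ of a polynomial of degree $O(t^{\beta'})$. The integrand has boundedly many factors, each polynomially bounded in $t$. By Proposition 1(2), $f$ is uniformly within $o(1)$ of $V^i_L$. It remains to prove $\mathbb E|f-F(v)|\to0$.

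**Step 4: A bound outside a negligible event.** For a segment with independent uniform endpoints, the expected length in a set is at most $C$ times its volume. The line of the segment passes within $r$ of a given point with probability at most $Cr^{d-1}$. Indeed, if one endpoint is at distance $s$ from that point, the other must lie in a set of volume at most $C(r/s)^{d-1}$, and $s^{1-d}$ is integrable.

Any $r$ ordinary segments with indices of equal parity have a joint law at most $K^{2r}$ times that of $r$ independent uniform segments. This has two consequences.

- If a property has uniform probability $\bar g$, then $2r$ or more ordinary segments have it with probability at most $2(K^2n\bar g)^r$.
- If a function $g$ of a segment takes values in $[0,1]$ and has uniform mean $\bar g$, then $\mathbb E\exp\sum g\le\exp(2K^2n\bar g)$ for the sum over either parity class. This follows by expanding $\prod(1+2g)$.

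For any fixed $A$, the following therefore hold on an event $\mathcal G$ of probability at least $1-t^{-A}$, with constants depending on $A$.

- **(G1)** $\sum_S\min(|D_l^S|,\sigma^{-2})\le\sigma^{-1}$ for all $l,\Lambda,a$.
- **(G2)** For every line and every interval of length $\tau\rho_l$ on it, at most $C$ segments are $l$-witnesses somewhere in the interval.
- **(G3)** At most $C$ recent segments have lines passing within $11\rho$ of any one point of $\mathbb B$.

For (G1), take $g=\min(1,\sigma^2|D_l^S|)$. Then $n\bar g\le Cn\sigma^2h^{d-1}\le1$, so $\sum g>\sigma/2$ has probability at most $Ce^{-\sigma/4}$. For (G2), a witness has length at least $c\rho_l\sigma^{-2}$ in a cylinder of volume $C\tau\rho_lh^{d-1}$, so $n\bar g\le C\sigma^2\tau^{-2}$ by (6). For (G3), $n\bar g\le C/\tau$. In each case we take a union bound over a net of polynomial size. For (G1) we use that the sum has a Lipschitz constant polynomial in $t$, and for the other two we double the cylinder or the radius. The $k+1$ special segments affect none of these conclusions.

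On $\mathcal G$ we have $|D_l|\le C$, and $|D_l|\le1/\sigma$ when there is no $l$-witness. Let $f^\circ$ be the part of $f$ in which every $a_j$ and $b_j$ is marked on $\Lambda_{a_jb_j}$. By the choice of $P$, the rest of the integrand is uniformly $o(1)$. So $f=f^\circ+o(1)$ on $\mathcal G$.

Fix a line. By (8), the points at which a given segment is an $l$-witness are covered by $C\sigma^2$ intervals of length $\rho_l$. Since $\rho_{l-1}\le\tau\rho_l$ and $\tau\rho_0\to\infty$, induction on $l$ with (G2) shows that the marked points have length at most $(C\sigma^2)^{J+1}\rho$.

By (G3), a line with a marked point within $10\rho$ of a given point is close to one of at most $C$ lines. Such lines have measure at most $C(\sigma^3h)^{2d-2}$. We use the Blaschke–Petkantschin formula [19],
$$da\,db=c\,|a-b|^{d-1}\,d\Lambda\,d_\Lambda a\,d_\Lambda b,$$
where $d\Lambda$ is the invariant measure on lines and $d_\Lambda$ is length on $\Lambda$. Integrating the pairs $(a_j,b_j)$ from last to first gives, for large $t$,
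$$|f^\circ|\le\sigma^{C(d,k,J)}\le\tau^{1/2}\quad\text{on }\mathcal G.\tag{9}$$

**Step 5: The typical event.** Let $\mathcal H$ be the event that both of the following hold.

- **(H1)** For $0\le j<k$, the only recent segments whose lines pass within $13\rho$ of $v_j$ are those with endpoint $v_j$.
- **(H2)** For $S\in\{S_1,\dots,S_k\}$, either endpoint of $S$ and every $l$, consider the cylinder along the line of $S$ centred at that endpoint, with radius $\sigma^4h$ and half-length $\sigma\tau\rho_l$. No other recent segment has length $\rho_l\sigma^{-3}$ or more in it.

The endpoints of an ordinary segment are observations that do not enter $v$. By the density bound and (6), some ordinary segment violates these conditions with probability at most $C/\tau$.

Special segments violate neither condition if their lines meet pairwise at angles above $1/\tau$ and all triangles of special vertices have area above $C\rho$. For (H2), the length in the cylinder is then at most $C\sigma^4h\tau<\rho\sigma^{-3}$. In each pair or triangle, the earliest vertex is an observation that does not enter the other vertices. Integrating it out, a small angle has probability at most $C/\tau$. For a small triangle, either the two later vertices are within $\sqrt\rho$ of each other, or the earliest is within $C\sqrt\rho$ of their line. This has probability at most $C\sqrt\rho\le C/\tau$. Hence $\mathbb P(\mathcal H^c)\le C/\tau$.

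**Step 6: Evaluation on $\mathcal G\cap\mathcal H$.** Let $\Lambda$ be close to the line of some $S\in\{S_1,\dots,S_k\}$, and let $a$ be marked on $\Lambda$. We claim that an endpoint of $S$ lies within $h$ of $\Lambda$ and projects to within $\rho$ of $a$.

By (H2), the $1$-witness is $S$. The time cutoff equals $1$ on $S$, and the transverse cutoff is $C\sigma^3$-Lipschitz along it. So for $l\ge1$, the non-atomic part of $\mu$ contributes at most $C\sigma^3\rho_l<\sigma^{-2}$ to (8). If $S$ is an $l$-witness, an endpoint of $S$ must therefore lie within $h$ of $\Lambda$ and project to within $\rho_l$ of $a$. Then (H2) forces the $(l+1)$-witness to be $S$ as well. The claim follows by induction.

Now suppose the integrand of $f^\circ$ is non-zero, and that $|b_r-v_r|\le2\rho$ for all $r<j$. Then $|a_j-v_{j-1}|\le12\rho$, so by (H1) the $0$-witness at $a_j$ has endpoint $v_{j-1}$. By the claim, $a_j$ and $b_j$ are each within $2\rho$ of an endpoint of that segment. The separation in the support of $F$ prevents $b_j$ from being near $v_{j-1}$ or $v_{j-2}$. So the segment is $S_j$, it has length at least $c_F/2$, and $|b_j-v_j|\le2\rho$. This completes an induction on $j$.

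If some $S_j$ with $j\le k$ is shorter than $c_F/2$, it follows that $f^\circ=0=F(v)$. Otherwise, let $\theta_j$ be the direction of $S_j$. Both endpoints of $S_j$ are within $h$ of $\Lambda_{a_jb_j}$, so the angle between the two is $O(h)$. Hence $f^\circ$ is supported on the product of the boxes
$$a_j=v_{j-1}+\rho s\,\theta_j+hy,\qquad b_j=v_j+\rho s'\theta_j+hy',\qquad y,y'\perp\theta_j,\quad|s|,|s'|,|y|,|y'|\le2 .$$

On these boxes, the factors linking $a_j$ to $b_{j-1}$ equal $1$. By (H2) and (G1), segments other than $S_j$ contribute at most $1/\sigma$ to each detector. For $S_j$ itself, integration by parts leaves one boundary term and an error $O(\rho_l)$. Thus, uniformly,
$$|D_l(\Lambda_{a_jb_j},a_j)|=\chi(|y|)+o(1)\quad(l<J),\qquad|D_J(\Lambda_{a_jb_j},a_j)|=\chi(|y|)\chi(s)+o(1),$$
and likewise at $b_j$. By the definition of $c_0$, the integral of $T$ over each box tends to $1$. The unmarked part of the boxes is negligible and $F$ is uniformly continuous, so $f=F(v)+o(1)$ uniformly on $\mathcal G\cap\mathcal H$.

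Finally, $|f|\le t^{A_0}$ always, for a fixed $A_0$. Taking $A=A_0+1$ and using (9),
$$\mathbb E|f-F(v)|\le o(1)+C\tau^{1/2}\,\mathbb P(\mathcal H^c)+Ct^{A_0}\,\mathbb P(\mathcal G^c)\longrightarrow0 .$$
Lemma 3 applies for every $k$, and $I_k\downarrow0$. ∎
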